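\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wh}{\widehat}
\newcommand{\tbc}{\wh\tau_{bc}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Why Is the Specification-robust Estimator Asymptotically Normal?
A Short Proof and the Exact Range of Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
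When several adjustment sets are plausible, Ghosh and Rothenh\"ausler estimate the
average treatment effect in the nearest population on which all of them agree. Their
main theorem states that a bias-corrected estimator of this effect is asymptotically
normal. We give a short, self-contained proof, based on one algebraic identity and two
elementary lemmas. The proof also isolates a remainder that the original hypotheses do
not always control: as printed, the theorem is false for certain slow rates of the
outcome regressions. We prove it, with no added hypothesis, for every choice of rate
exponents for which it is true, and give a counterexample for every other choice. The
conclusion holds for all the original exponents if one fitted regression has bounded
moments, or if that regression is clipped.
\end{abstract}

\noindent\textit{\textbf{Keywords:}} Asymptotic normality, covariate adjustment,
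debiased machine learning, exponential tilting, one-step estimation.

\section{Introduction}

An analyst with observational data may be able to defend several sets of control
variables without knowing which one removes confounding. \citet{GR}, henceforth GR,
propose to tilt the distribution of the covariates common to these sets until all the
adjusted effects coincide. If any one set is valid, the common value is the average
treatment effect of the tilted population. Their confidence intervals rest on their
Theorem~3.2, a central limit theorem for a reweighted, bias-corrected combination of
augmented inverse probability weighting (AIPW) estimators.\footnote{Numbering refers to
the version of GR dated October 20, 2026.}

The proof in GR, which is the only one we know of, follows the construction of the
estimator. It compares each reweighted estimator with an oracle, aggregates the
comparisons, expands the normalized weights, approximates the bias correction, and then
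cancels the leading terms of the last two expansions. This takes nine supporting lemmas
and two uniform convergence theorems from the literature.

We make the cancellation first. Let $e^{u}$ and $e^{\wh u}$ be the true and the fitted
weight before normalization. The bias correction has the effect of replacing
$e^{\wh u}$ by $e^{\wh u}(1+u-\wh u)$, the tangent line to the exponential at $\wh u$
evaluated at $u$. The resulting error is quadratic at every observation, and a single
envelope bounds it. No oracle estimators are needed, nor any separate expansion of the
normalized weights or of the correction.

\paragraph*{Our contributions}
\begin{itemize}
\item Under exactly the hypotheses of GR, we expand their estimator into the average of
their influence function and one explicit remainder (Theorem~\ref{thm:main}). The proof
uses convexity, Taylor's theorem, and the inequalities of H\"older, Markov and
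Chebyshev. It uses no result of GR.
\item We deduce their central limit theorem on the largest possible range of exponents.
This range includes all cases in which the nuisance errors are measured in $L^q$ with
$q\ge4$, and all cases in which the outcome regressions have error $o_p(n^{-1/4})$.
Outside the range the printed statement is false (Proposition~\ref{prop:sharp}).
\item We recover the conclusion for all exponents, either by extending their moment
condition to one more fitted function (Theorem~\ref{thm:main}(a)) or, with no change of
hypotheses, by clipping that function (Corollary~\ref{cor:clip}).
\end{itemize}

\subsection{Related work}

\paragraph*{Reweighting and multiple specifications}
The estimand, the estimator, its influence function and the orthogonality relations
\eqref{eq:orth} are due to GR, as is our choice of H\"older exponents. That
Kullback--Leibler (KL) projections under moment constraints are exponential tilts is
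classical \citep{Csiszar}. \citet{Spini} earlier developed debiased estimation for such
a projection, with a constraint on the mean of a bounded conditional treatment effect.
\citet{BOW} and \citet{Yang} combine candidate causal models without changing the
population.

\paragraph*{One-step estimation}
Viewing a bias correction as a linear approximation with a quadratic remainder is the
standard account of one-step and debiased estimators \citep{DML,Kennedy}; see
\citet{Levy} for a nonlinear functional of the conditional treatment effect. Our
Lemma~\ref{lem:aipw} is the usual calculation for the scores of \citet{RRZ}, and
condenses Lemmas D.5, D.15 and D.16 of GR. The saving in our proof comes mainly from
carrying out the linear approximation pointwise, on the unnormalized estimator as a
whole.

\paragraph*{Convex minimization}
We obtain the existence, uniqueness and rate of the fitted tilt together, by examining
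a convex objective on a shrinking sphere. This device is taken from \citet{HP}.

\section{The reweighted target and its estimator}

\subsection{Problem setup and notation}

The data are $n$ copies of $(Y,A,X)$, with a binary treatment $A$ and outcome $Y=Y(A)$.
Let $S_1,\dots,S_K$, $K\ge2$, be the candidate adjustment sets, and let $V$ collect the
covariates that belong to all of them. For $a=0,1$, put
$\mu_{a,k}=\E[Y\mid A=a,X_{S_k}]$ and $\pi_{a,k}=P(A=a\mid X_{S_k})$. The AIPW scores
$\Gamma=(\Gamma_1,\dots,\Gamma_K)^\top$ are
\begin{equation}\label{eq:score}
\Gamma_k=\gamma_{1,k}-\gamma_{0,k},\qquad
\gamma_{a,k}=\mu_{a,k}+\frac{\mathbf 1\{A=a\}}{\pi_{a,k}}\,(Y-\mu_{a,k}).
\end{equation}
Let $\Delta$ be the matrix with $\Delta z=(z_1-z_2,\dots,z_1-z_K)^\top$, and set
\[
m=\E[\Gamma\mid V],\qquad g=\Delta m .
\]
Thus $m_k=\E[\mu_{1,k}-\mu_{0,k}\mid V]$, and $g$ measures how much the adjustments
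disagree given $V$.

We are given fitted functions $\wh\mu_{a,k}$ and $\wh\pi_{1,k}=1-\wh\pi_{0,k}$ of
$X_{S_k}$, and $\wh m$ of $V$. We call them the \emph{fits}. They define $\wh\Gamma$
through \eqref{eq:score}, and $\wh g=\Delta\wh m$. Their pointwise errors are
\[
\delta_\mu=\max_{a,k}|\wh\mu_{a,k}-\mu_{a,k}|,\qquad
\delta_e=\max_{k}|\wh\pi_{1,k}-\pi_{1,k}|,\qquad
\delta_m=|\wh m-m| .
\]
Here $|\cdot|$ is the Euclidean norm. We write $\Pn$ for the sample mean and
$\|f\|_t=(\Pn|f|^t)^{1/t}$ for the \emph{empirical} $L^t$ norm. A possibly random $f$ is
\emph{tame} if $\|f\|_t=O_p(1)$ for every finite $t$. The next two assumptions are the
hypotheses of Theorem~3.2 of GR. (Their requirement that $\lambda$ be an interior
minimizer is implied by (iii).)

\begin{assumption}\label{as:design}
The observations are i.i.d. The sets $S_k$ have a common element, and
$A$ is independent of $Y(a)$ given $X_{S_j}$, $a=0,1$, for at least one $j$. All
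$\pi_{a,k}\ge\xi$ for a constant $\xi>0$. Finally, $P(v^\top g>0)>0$ for every $v\ne0$.
\end{assumption}

Let $\lambda$ be the minimizer of $\ell\mapsto\E[e^{\ell^\top g}]$; see
Lemma~\ref{lem:target}.

\begin{assumption}\label{as:fits}
The fits are independent of the sample. There are $q>2$ and $\alpha_\mu,\alpha_e\ge0$
with $\alpha_\mu+\alpha_e\ge1/2$ such that, with $s=2q/(q-2)$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\|\delta_\mu\|_q=o_p(n^{-\alpha_\mu})$, $\|\delta_e\|_q=o_p(n^{-\alpha_e})$ and
$\|\delta_m\|_q=o_p(n^{-1/4})$.
\item All $\wh\pi_{a,k}\ge\xi$.
\item For some $r>s|\lambda|$, the moment generating functions of $m_1$ and $g$ are
finite on the open ball of radius $r$ about zero, and
$\E[e^{r|\wh g|}\mid\text{fits}]=O_p(1)$. The variances $\Var(Y\mid A=a,V)$ and
$\Var(Y\mid A=a,X_{S_k})$ are at most a constant $C$.
\end{enumerate}
\end{assumption}

Since $1/s+1/q=1/2$, H\"older's inequality gives $\|fh\|_2\le\|f\|_s\|h\|_q$. We use
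this repeatedly.

\subsection{Population and sample quantities}

In the population, define
\begin{gather*}
u=\lambda^\top g,\qquad Z=\E[e^u],\qquad w^*=e^u/Z,\qquad \tau=\E[w^*m_1],\qquad
M=\E[e^ugg^\top],\\
\beta=M^{-1}\E[e^ug\,(m_1-\tau)],\qquad \phi=m_1-\beta^\top g-\tau .
\end{gather*}
Let $\nu\in\R^K$ be the vector with $\nu^\top z=z_1-\beta^\top\Delta z$, so that
$\phi=\nu^\top m-\tau$. In GR, the quantities $\tau,\lambda,\nu$ are written
$\overline\tau^{\mathtt R},\lambda^*,\nu^*$. The following facts are theirs; we reprove
them in Appendix~\ref{app:target}.

\begin{lemma}[The target population]\label{lem:target}
Under Assumption~\ref{as:design}, $\lambda$ exists and is unique. Under
Assumption~\ref{as:fits}(iii) as well, $M$ is positive definite and
\begin{equation}\label{eq:orth}
\E[e^ug]=0,\qquad \E[e^u\phi]=0,\qquad \E[e^ug\phi]=0 .
\end{equation}
Among density ratios $w(V)$ for which $\E[wm_k]$ is finite and the same for all $k$,
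the weight $w^*$ uniquely minimizes the KL divergence $\E[w\log w]$. Moreover
$\tau=\E[w^*\{Y(1)-Y(0)\}]$.
\end{lemma}

In the sample, let $\wh\lambda$ minimize $L_n(\ell)=\Pn[e^{\ell^\top\wh g}]$, and define
\begin{gather*}
\wh u=\wh\lambda^\top\wh g,\qquad \wh Z=\Pn[e^{\wh u}],\qquad \wh w=e^{\wh u}/\wh Z,
\qquad \wh\tau_1=\Pn[\wh w\,\wh\Gamma_1],\\
\wh\beta=\big(\Pn[e^{\wh u}\wh g\,\wh g^\top]\big)^{-1}
\Pn[e^{\wh u}\wh g\,(\wh m_1-\wh\tau_1)],\qquad
\wh\phi=\wh m_1-\wh\beta^\top\wh g-\wh\tau_1 .
\end{gather*}
Set $\wh\lambda$ or $\wh\beta$ to zero when it is not uniquely defined; this will have
probability tending to zero. With $\wh\nu^\top z=z_1-\wh\beta^\top\Delta z$, the
bias-corrected estimator of GR and their influence function are
\begin{align}
\tbc&=\Pn\big[\wh w\,\{\wh\nu^\top\wh\Gamma
 +\wh\phi\,\wh\lambda^\top(\Delta\wh\Gamma-\wh g)\}\big],\label{eq:est}\\
\psi&=w^*\{\nu^\top\Gamma-\tau+\phi\,\lambda^\top(\Delta\Gamma-g)\}.\label{eq:psi}
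\end{align}
Their asymptotic variance $\mathrm V_{\mathtt{SR}}$ is $\Var(\psi)$.

\section{Theory for estimation and inference}

The main result follows. It is proved in Appendix~\ref{app:main}, using the two lemmas
of Appendix~\ref{app:support}.

\begin{theorem}[Expansion and asymptotic normality]\label{thm:main}
Under Assumptions~\ref{as:design} and~\ref{as:fits}, $\psi$ has mean zero and finite
variance, and
\begin{equation}\label{eq:expansion}
\tbc-\tau=\Pn[\psi]+R_n+o_p(n^{-1/2}),\qquad
R_n=\Pn\big[\wh w\,(\wh m_1-m_1)\,\wh\lambda^\top\Delta(\wh\Gamma-\Gamma)\big].
\end{equation}
Furthermore $R_n=o_p(n^{-1/2})$, and hence
\[
\sqrt n\,(\tbc-\tau)\stackrel{d}{\longrightarrow}\mathcal N(0,\Var(\psi)),
\]
in each of the following cases:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\wh m_1$ is tame;
\item $q\ge4$, or $\alpha_\mu\ge1/4$, or more generally
\begin{equation}\label{eq:range}
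\alpha_\mu\ \ge\ \max\Big\{\frac1q-\frac14,\ \
\frac14-\Big(\frac q2-1\Big)\alpha_e\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

GR impose exponential moments on $m_1$, $g$ and $\wh g$, but not on $\wh m_1$. If their
condition is read as covering $\wh m_1$ too, then $\wh m_1$ is tame by Markov's
inequality, and case (a) gives their theorem for all exponents. Case (b) concerns the
hypotheses as printed.

\begin{remark}[Folds]\label{rem:folds}
Formula \eqref{eq:est} is the version of the estimator analyzed in the proof of GR.
Their Algorithm~1 splits the sample, independently of the data, into a fixed number of
nearly equal folds. It evaluates \eqref{eq:est} on each fold, with $\wh\lambda$ computed
on the complement, and averages with weights proportional to fold size.
Theorem~\ref{thm:main} covers this version, with $R_n$ averaged in the same way. Indeed,
Assumption~\ref{as:fits} passes to each fold and each complement, so the first step of
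our proof gives $\wh\lambda-\lambda=o_p(n^{-1/4})$. The rest uses only this rate and the
fact that, given the split, $\wh\lambda$ is a function of the fits and $V_1,\dots,V_n$.
It therefore applies on each fold.
\end{remark}

\section{Additional technical results}

\subsection{The range of exponents cannot be enlarged}

The term $R_n$ multiplies the error in $\wh m_1$ by the errors in the scores. In GR it
is among the higher-order products that are absorbed into $o_p(n^{-1/2})$, without a
bound, at the end of the proof of Lemma~D.7. It can be large when these errors
concentrate on the same few observations.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $q>2$ and $\alpha_\mu,\alpha_e\ge0$ satisfy $\alpha_\mu+\alpha_e\ge1/2$ but not
\eqref{eq:range}. There are a fixed distribution with bounded variables and a sequence
of fits satisfying Assumptions~\ref{as:design} and~\ref{as:fits} for which
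$\sqrt n(\tbc-\tau)$ is not bounded in probability, with or without folds. One can take
each $\wh m_k$ to be the exact regression of $\wh\mu_{1,k}-\wh\mu_{0,k}$ on $V$.
\end{proposition}

For example, $(q,\alpha_\mu,\alpha_e)=(3,0,1/2)$ is such a triple. Thus Theorem~3.2 of
GR is true for a given triple if and only if \eqref{eq:range} holds. The construction is
in Appendix~\ref{app:sharp}.

\subsection{Clipping restores the full range}

\begin{corollary}[Clipped estimator]\label{cor:clip}
Replace $\wh m_1$ by its projection onto $[-\log^2n,\log^2n]$, and shift the other
$\wh m_k$ by the same amount, so that $\wh g$ is unchanged. Under
Assumptions~\ref{as:design} and~\ref{as:fits} alone, the resulting estimator satisfies
$\sqrt n(\tbc-\tau)\stackrel{d}{\longrightarrow}\mathcal N(0,\Var(\psi))$.
\end{corollary}

The proof is in Appendix~\ref{app:clip}.

\section{Discussion}

Three facts account for the normal limit. The tangent line removes the first-order
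effect of estimating $g$. The relations \eqref{eq:orth} remove that of estimating
$\lambda$ and $\beta$. Double robustness removes that of estimating the scores.

The exception in Proposition~\ref{prop:sharp} is narrow. It needs $q<4$,
$\alpha_\mu<1/4$, and a fit $\wh m_1$ that takes very large values. It does not call the
method or the variance formula of GR into question. We have not treated their extensions
to protected covariates and to uniform validity. The proofs of those extensions invoke
the same approximation of the bias correction, so they also require a bound on the
analogue of $R_n$.

\appendix
\numberwithin{equation}{section}

\section{Main proofs}

\subsection{Proof of Lemma~\ref{lem:target}}\label{app:target}

\begin{proof}
On the unit sphere, $v\mapsto\E\min\{1,(v^\top g)_+\}$ is continuous and positive, hence
at least some $c>0$. So $\E[e^{\ell^\top g}]\ge\E(\ell^\top g)_+\ge c|\ell|$. The
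objective is also lower semicontinuous by Fatou's lemma, finite at zero, and strictly
convex where finite, since no $v^\top g$ with $v\ne0$ vanishes almost surely. It
therefore has a unique minimizer.

Under (iii), the moments below are finite by Lemma~\ref{lem:env}, and $M$ is positive
definite for the reason just given. As $|\lambda|<r$, the gradient $\E[e^ug]$ vanishes.
The other two relations in \eqref{eq:orth} then restate the definitions of $\tau$ and
$\beta$. So $w^*$ is feasible, and any feasible $w$ has $\E[wu]=0$. Hence
$\E[w\log w]=\E[w\log(w/w^*)]-\log Z\ge-\log Z$, with equality exactly when $w=w^*$.
Finally, for a valid set $S_j$ we have $m_j=\E[Y(1)-Y(0)\mid V]$ and $\tau=\E[w^*m_j]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $\rho$ with $|\lambda|<\rho<r/s$, and put
\begin{equation}\label{eq:env}
G=\max\{|g|,|\wh g|\},\qquad T=1+G+|m_1|,\qquad H=e^{\rho G}\,T^3 .
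\end{equation}
By Lemma~\ref{lem:env}, $\|H\|_s=O_p(1)$. The symbol $\lesssim$ denotes an inequality
that holds at every observation, up to a fixed constant factor.

\paragraph{Rates of the finite-dimensional estimates.}
Let $\wh h$ be any of $1$, $m_1$, $\wh m_1$, $\wh g$, $\wh g\,\wh g^\top$ or
$\wh g\,\wh m_1$, and let $h$ be the same expression without hats. Then $|h|\lesssim T^2$
and $|\wh h-h|\lesssim T\delta_m$; in the last case, write
$\wh h-h=\wh g(\wh m_1-m_1)+(\wh g-g)m_1$. For $|\ell|\le\rho$, both $\ell^\top\wh g$
and $u$ are at most $\rho G$, and
$|\ell^\top\wh g-u|\lesssim T(\delta_m+|\ell-\lambda|)$. The mean value theorem gives
\begin{equation}\label{eq:lip}
|e^{\ell^\top\wh g}\,\wh h-e^uh|\lesssim H\,(\delta_m+|\ell-\lambda|).
\end{equation}
Since $e^uh$ has finite variance, averaging shows that, uniformly in $|\ell|\le\rho$,
\begin{equation}\label{eq:plug}
\Pn[e^{\ell^\top\wh g}\,\wh h]=\E[e^uh]+o_p(n^{-1/4})+O_p(1)\,|\ell-\lambda| .
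\end{equation}

Fix $\varepsilon>0$. By \eqref{eq:plug} and \eqref{eq:orth},
$\nabla L_n(\lambda)=o_p(n^{-1/4})$, and $\nabla^2L_n=M+o_p(1)$ uniformly on the ball
$|\ell-\lambda|\le\varepsilon n^{-1/4}$. Let $\kappa>0$ be the least eigenvalue of $M$.
By Taylor's theorem,
\[
L_n(\ell)-L_n(\lambda)\ge n^{-1/2}\{\kappa\varepsilon^2/2-o_p(1)\}
\]
uniformly on the boundary of the ball. With probability tending to one, $L_n$ thus has a
strict local minimum inside the ball, which by convexity is its unique global minimum.
Hence $\wh\lambda-\lambda=o_p(n^{-1/4})$.

At $\ell=\wh\lambda$, every average in \eqref{eq:plug} is now within $o_p(n^{-1/4})$ of
its limit. Lemma~\ref{lem:aipw} with $b=e^{\wh u}$ gives
$\wh Z\wh\tau_1=\Pn[e^{\wh u}m_1]+O_p(n^{-1/2})$. As $Z>0$ and $M$ is invertible,
$\wh\tau_1$ and $\wh\beta$ inherit the same rate. In summary,
\[
d:=\delta_m+|\wh\lambda-\lambda|+|\wh\beta-\beta|+|\wh\tau_1-\tau|
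\qquad\text{satisfies}\qquad \|d\|_q=o_p(n^{-1/4}).
\]
The pointwise bounds below hold on the event that $|\wh\lambda|\le\rho$ and
$|\wh\beta-\beta|\le1$, whose probability tends to one.

\paragraph{Splitting the estimator.}
Substituting $\wh\Gamma=m+(\wh\Gamma-m)$ in \eqref{eq:est} gives
\begin{equation}\label{eq:split}
\wh Z\,(\tbc-\tau)=\Pn[F]+\Pn[e^{\wh u}\,\wh\zeta^\top(\wh\Gamma-m)],
\end{equation}
where
\[
F=e^{\wh u}\{\wh\nu^\top m-\tau+\wh\phi\,\wh\lambda^\top(g-\wh g)\},\qquad
\wh\zeta=\wh\nu+\wh\phi\,\Delta^\top\wh\lambda .
\]
In the same way, with $\zeta=\nu+\phi\,\Delta^\top\lambda$, formula \eqref{eq:psi} reads
\begin{equation}\label{eq:splitpsi}
Z\psi=e^u\phi+e^u\zeta^\top(\Gamma-m).
\end{equation}
This has mean zero by \eqref{eq:orth}, and finite variance by Lemmas~\ref{lem:env}
and~\ref{lem:aipw}(a). We compare \eqref{eq:split} and \eqref{eq:splitpsi} term by term.

\paragraph{The tangent line.}
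Put $J=(\wh\lambda-\lambda)^\top g\,\phi-(\wh\beta-\beta)^\top g$. From
\[
\wh\nu^\top m-\tau=\phi-(\wh\beta-\beta)^\top g,\qquad
\wh\lambda^\top(g-\wh g)=u-\wh u+(\wh\lambda-\lambda)^\top g,
\]
we obtain the identity
\begin{equation}\label{eq:key}
F-e^u(\phi+J)=\{e^{\wh u}(1+u-\wh u)-e^u\}\,\phi+(e^{\wh u}-e^u)\,J
+e^{\wh u}(\wh\phi-\phi)\,\wh\lambda^\top(g-\wh g).
\end{equation}
By Taylor's theorem, the expression in braces is at most $e^{\rho G}(\wh u-u)^2$ in
absolute value, and $|e^{\wh u}-e^u|\le e^{\rho G}|\wh u-u|$. Also
\[
|\phi|\lesssim T,\qquad |\wh u-u|+|\wh\phi-\phi|\lesssim Td,\qquad
|J|\lesssim T^2d,\qquad |\wh g-g|\lesssim d .
\]
So each term on the right of \eqref{eq:key} is $\lesssim Hd^2$ in absolute value, and
$\Pn[Hd^2]\le\|H\|_s\|d\|_q^2=o_p(n^{-1/2})$. Moreover,
\[
\Pn[e^uJ]=(\wh\lambda-\lambda)^\top\Pn[e^ug\phi]-(\wh\beta-\beta)^\top\Pn[e^ug]
=o_p(n^{-1/2}),
\]
because both averages are $O_p(n^{-1/2})$ by \eqref{eq:orth}. Therefore
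$\Pn[F]=\Pn[e^u\phi]+o_p(n^{-1/2})$.

\paragraph{The scores.}
The vector $\wh\zeta$ is a linear combination of $1$, $\wh m_1$ and the coordinates of
$\wh g$. Its coefficients are the same for all observations, so they can be taken
outside $\Pn$, and they converge in probability to the coefficients of $\zeta$. For each
of these functions $\wh h$, \eqref{eq:lip} gives
$\|e^{\wh u}\wh h-e^uh\|_2=O_p(\|H\|_s\|d\|_q)=o_p(1)$. Lemma~\ref{lem:aipw}(a), with
$b=e^{\wh u}\wh h-e^uh$ and with $b=e^uh$, yields
\[
\Pn[e^{\wh u}\,\wh\zeta^\top(\Gamma-m)]=\Pn[e^u\zeta^\top(\Gamma-m)]+o_p(n^{-1/2}).
\]
Next, Lemma~\ref{lem:aipw}(b) gives $\Pn[b(\wh\Gamma-\Gamma)]=o_p(n^{-1/2})$ when $b$ is
$e^{\wh u}$, $e^{\wh u}m_1$ or a coordinate of $e^{\wh u}\wh g$, since then $|b|\le H$.
The only part of $\wh\zeta$ not covered is $(\wh m_1-m_1)\Delta^\top\wh\lambda$, so
\[
\Pn[e^{\wh u}\,\wh\zeta^\top(\wh\Gamma-\Gamma)]=\wh ZR_n+o_p(n^{-1/2}).
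\]
Now \eqref{eq:split} becomes $\wh Z(\tbc-\tau-R_n)=Z\,\Pn[\psi]+o_p(n^{-1/2})$. Dividing
by $\wh Z=Z+o_p(1)$ proves \eqref{eq:expansion}.

\paragraph{The remainder.}
Take $b=e^{\wh u}(\wh m_1-m_1)$. By the classical central limit theorem, it remains to
show that $\Pn[b(\wh\Gamma-\Gamma)]=o_p(n^{-1/2})$ in cases (a) and (b). We have
\[
\|b\|_2\le\|H\|_s\|\delta_m\|_q=o_p(n^{-1/4}),\qquad
\|b\|_s\le n^{1/q}\|b\|_2=o_p(n^{1/q-1/4}),
\]
the latter because the $\ell^s$ norm on $\R^n$ is at most the $\ell^2$ norm. Thus
$\|b\|_s=O_p(1)$ if $q\ge4$. The same holds in case (a), by Lemma~\ref{lem:env}. In both
situations Lemma~\ref{lem:aipw}(b) finishes the proof. If $q<4$, then $s>q$, and
$\delta_e\le1$ gives $\|\delta_e\|_s\le\|\delta_e\|_q^{q/s}$, where $q/s=q/2-1$. Hence
\begin{align*}
\|b(\delta_\mu+\delta_e)\|_2&\le\|b\|_s\|\delta_\mu\|_q+\|b\|_2
 =o_p(n^{1/q-1/4-\alpha_\mu})+o_p(1),\\
\|b\,\delta_\mu\delta_e\|_1&\le\|b\|_2\|\delta_\mu\|_q\|\delta_e\|_s
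 =o_p(n^{-1/4-\alpha_\mu-(q/2-1)\alpha_e}).
\end{align*}
Under \eqref{eq:range} these are $o_p(1)$ and $o_p(n^{-1/2})$, as
Lemma~\ref{lem:aipw}(b) requires. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $\theta=\min\{1,q\alpha_e\}$. The failure of \eqref{eq:range} means that
$\omega:=1/4-\alpha_\mu-\theta/s>0$. It forces $q<4$ and $\alpha_\mu<1/4<\alpha_e$, so
$\theta/q>1/4$. Fix $\eta>0$ smaller than each of $\omega/4$, $\theta/s$ and
$\theta/q-1/4$. If $\theta<1$, require also $\eta<(1-\theta)/2$.

\paragraph{The distribution.}
Let $V=X_1$ be uniform on $[0,1]$, and let $A\sim\mathrm{Ber}(1/2)$ be independent of it.
Put $g=1/4$ on $\{V\le1/3\}$ and $g=-1/4$ elsewhere. Draw
$X_2\mid A,V\sim\mathrm{Ber}(1/2+Ag)$, and let $Y(0)=Y(1)$ equal $X_2$ plus an
independent fair sign. Take $S_1=\{1\}$ and $S_2=\{1,2\}$. Then $S_2$ is valid,
$\pi_{1,1}=1/2$, $\pi_{1,2}\in\{1/3,3/5\}$, and $m=(g,0)^\top$. So
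Assumption~\ref{as:design} holds with $\xi=1/3$. Minimizing
$\frac13e^{\ell/4}+\frac23e^{-\ell/4}$ gives $\lambda=2\log2$.

\paragraph{The fits.}
Take $n$ large, let $B=\{V\le n^{-\theta}\}$, and set
\[
a_n=n^{\theta/q-\alpha_\mu-\eta},\quad b_n=n^{\theta/q-1/4-\eta},\quad
c_n=\frac{\theta/s-\eta}{\lambda}\log n,\quad
\epsilon_n=n^{-\eta}\,\mathbf 1\{\theta<1\}.
\]
Then $1\ll c_n\ll b_n\ll a_n$. Let the fits equal the true functions, except that on $B$
\[
\wh\mu_{0,1}=\mu_{0,1}+a_n,\quad \wh\mu_{1,1}=\mu_{1,1}+a_n+b_n,\quad
\wh\mu_{1,2}=\mu_{1,2}+b_n-c_n,\quad \wh\pi_{1,1}=\tfrac12+\epsilon_n,
\]
and let $\wh m_k=\wh\mu_{1,k}-\wh\mu_{0,k}$. This difference is a function of $V$, so it
is its own regression on $V$. We have $\wh m_1=m_1+b_n\mathbf 1_B$ and
$\wh g=g+c_n\mathbf 1_B$. Since $\|\mathbf 1_B\|_q=O_p(n^{-\theta/q})$, and
$\theta/q=\alpha_e$ when $\theta<1$, Assumption~\ref{as:fits}(i) holds. Part (ii) is
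clear. Part (iii) holds with $r=\lambda\theta/(\theta/s-\eta)>s\lambda$, because
$e^{rc_n}P(B)=1$.

\paragraph{The size of the remainder.}
Let $W_n$ be the sum of $\Delta(\wh\Gamma-\Gamma)/a_n$ over the observations in $B$. By
\eqref{eq:score}, each summand equals
\[
\frac{1/2+\epsilon_n-A}{1/4-\epsilon_n^2}+O(b_n/a_n),\qquad\text{where}\quad
b_n/a_n=n^{\alpha_\mu-1/4}=o(n^{-\eta}).
\]
If $\theta<1$, then $\E W_n\sim4n^{1-\theta-\eta}$ and $\Var(W_n)=O(n^{1-\theta})$, so
$W_n\ge n^{1-\theta-\eta}$ with probability tending to one. If $\theta=1$, then with
probability tending to $1/e$ exactly one observation lies in $B$, and in that event
$|W_n|=2+o(1)$. In both cases $|W_n|\ge n^{1-\theta-\eta}$ with probability bounded away
from zero.

On $B$, the weight $\wh w$ equals $e^{\wh\lambda(1/4+c_n)}/\wh Z$. We showed in
Appendix~\ref{app:main} that $\wh Z=Z+o_p(1)$ and $\wh\lambda-\lambda=o_p(n^{-1/4})$, so
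$e^{\wh\lambda c_n}=n^{\theta/s-\eta}\{1+o_p(1)\}$. Using $2/q+2/s=1$, we find
\[
\sqrt n\,R_n=\frac{\wh\lambda\,e^{\wh\lambda(1/4+c_n)}}{\wh Z}\,
\frac{a_nb_nW_n}{\sqrt n}
=\Big\{\frac{\lambda e^{\lambda/4}}{Z}+o_p(1)\Big\}\,
n^{\omega-4\eta}\,\frac{W_n}{n^{1-\theta-\eta}} .
\]
As $\omega>4\eta$, this is not bounded in probability. By \eqref{eq:expansion}, neither
is $\sqrt n(\tbc-\tau)$. With folds, the same computation applies to each fold and the
contributions cannot cancel: on the events above they are all positive if $\theta<1$, and
only one is nonzero if $\theta=1$. \qed

\subsection{Proof of Corollary~\ref{cor:clip}}\label{app:clip}

\begin{proof}
Since $m_1$ has an exponential moment, a union bound gives
$\max_i|m_1(V_i)|\le\log^2n$ with probability tending to one. On this event, clipping
does not increase $|\wh m_1-m_1|$ at any observation. As $\wh g$ is unchanged, the new
fits satisfy Assumption~\ref{as:fits}. For these fits and any $t\ge q$,
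\[
\Pn|\wh m_1-m_1|^t\le(2\log^2n)^{t-q}\,\|\delta_m\|_q^q=o_p(1).
\]
So $\wh m_1$ is tame, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\section{Supporting results}\label{app:support}

Assumptions~\ref{as:design} and~\ref{as:fits} are in force, and $\rho,G,T,H$ are as in
\eqref{eq:env}.

\begin{lemma}[Envelope]\label{lem:env}
The function $T$ is tame, and $\|e^{\rho G}f\|_s=O_p(1)$ for every tame $f$. In
particular $\|H\|_s=O_p(1)$. Also, $e^u$ times any polynomial in $m$ has a finite second
moment.
\end{lemma}

\begin{proof}
Choose $r'\in(s\rho,r)$, and finitely many vectors $v_j$ with $|v_j|<r$ whose convex hull
contains the ball of radius $r'$. Then $e^{r'|g|}\le\sum_je^{v_j^\top g}$ is integrable,
and so is $e^{r'|m_1|}$. Markov's inequality, applied given the fits, shows that
$\Pn[e^{r'G}+e^{r'|m_1|}]=O_p(1)$. Hence $T$ is tame and
$\|e^{\rho G}\|_{r'/\rho}=O_p(1)$. The remaining claims follow from H\"older's
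inequality, as $r'/\rho>s$ and $r'>2|\lambda|$.
\end{proof}

\begin{lemma}[Weighted averages of scores]\label{lem:aipw}
Let $b=(b_1,\dots,b_n)$ be real weights, measurable with respect to the $\sigma$-field
$\cG$ generated by the fits and $V_1,\dots,V_n$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Each $\Var(\Gamma_k\mid V)$ is bounded, and
$|\Pn[b(\Gamma-m)]|=O_p(n^{-1/2})\|b\|_2$.
\item $|\Pn[b(\wh\Gamma-\Gamma)]|\le O_p(n^{-1/2})\|b(\delta_\mu+\delta_e)\|_2
+O(1)\|b\,\delta_\mu\delta_e\|_1$. If $\|b\|_s=O_p(1)$, this is $o_p(n^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat one $\gamma=\gamma_{a,k}$. Drop the subscripts and write
$I=\mathbf 1\{A=a\}$.

(a) Let $\bar\mu=\E[Y\mid A=a,V]$. By Jensen's inequality,
\[
(\mu-\bar\mu)^2\le\E[(Y-\bar\mu)^2\mid A=a,X_{S_k}]
\le\xi^{-1}\E[I(Y-\bar\mu)^2\mid X_{S_k}],
\]
so $\E[(\mu-\bar\mu)^2\mid V]\le C/\xi$. Also $\E[(\gamma-\mu)^2\mid X_{S_k}]\le C/\xi$.
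Thus $\Var(\gamma\mid V)\le4C/\xi$. Given $\cG$, the summands of $\Pn[b(\Gamma-m)]$ are
independent and centered, and Chebyshev's inequality gives the claim.

(b) From \eqref{eq:score},
\[
\wh\gamma-\gamma=\Big(1-\frac I\pi\Big)(\wh\mu-\mu)
+\Big(\frac1{\wh\pi}-\frac1\pi\Big)I(Y-\mu)
-\Big(\frac1{\wh\pi}-\frac1\pi\Big)I(\wh\mu-\mu).
\]
Condition on the fits and on $X_{S_k}$ for all observations; this fixes $b$. The first
two terms are then centered and independent across observations, with variances at most
$\xi^{-1}\delta_\mu^2$ and $C\xi^{-4}\delta_e^2$. The third is at most
$\xi^{-2}\delta_\mu\delta_e$ in absolute value. Chebyshev's inequality gives the bound.
The last claim follows from Assumption~\ref{as:fits}(i), since
$\|b(\delta_\mu+\delta_e)\|_2\le\|b\|_s\|\delta_\mu+\delta_e\|_q$ and
$\|b\,\delta_\mu\delta_e\|_1\le\|b\|_s\|\delta_\mu\|_q\|\delta_e\|_q$.
\end{proof}

\end{document}
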